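# RECURRENT NOISE SELECTS THE CAUSAL STATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recurrent predictor should remember its *causal state*, the smallest summary of the history that determines the law of the future, but a prediction loss is equally satisfied by any larger summary. Recent experiments suggest that Gaussian noise in a bounded recurrent state removes the surplus. We prove that it does at the optimum, for every process with finitely many causal states and with no contraction assumption. With $N$ causal states and width at least $N+O(\log N)$, we determine the optimal excess loss up to a factor $1+o(1)$ as the noise level $\sigma$ vanishes. Every predictor that attains it places its memory within $o(\sigma)$ of one point per causal state and retains $o(1)$ nats of all other history. This holds even when no observation ever reveals the state, although the minimal automaton cannot then recover from its errors. For such processes we also determine how much room recovery needs. The optimal loss has exponent of order $\sigma^{-1}$ in one dimension, $\sigma^{-2}/\log^2(1/\sigma)$ in two, and $\sigma^{-2}$ in three or more.

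## 1 INTRODUCTION

Two histories have the same causal state when they induce the same law of the future (Crutchfield & Young, 1989; Shalizi & Crutchfield, 2001). Every perfect predictor knows this state, and nothing in its loss stops it from knowing more. Action-free Causal State Inference (ACSI; Anonymous, 2027) offers a simple remedy: bound the recurrent state, add Gaussian noise to it at every step, and train for prediction alone. Its thesis is that the resulting memory is both sufficient and minimal.

The available theory does not establish that thesis. The capacity of the noisy channel bounds the surplus, but the ACSI authors compute about 449 nats of capacity for a state worth fewer than 6. Their forgetting theorem needs a uniformly contracting recurrence, which erases old history whether or not it matters, and they report that the slowest directions of their encoders hardly contract. Neither result describes the minimizers of the noisy objective.

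There is also a reason to doubt the thesis. Suppose that two coins of different biases are tossed alternately, so that the causal state is one bit. A memory holding only this bit is eventually flipped by the noise and never finds out, and in the long run it is wrong half of the time. To recover, it must keep evidence about its own reliability, which is exactly the kind of history that minimality forbids. We determine how this conflict is resolved.

- **Noise selects the causal state.** We find the optimal loss with its leading constant, and prove that each nat of redundant history multiplies the loss by at least a fixed factor. Every asymptotically optimal predictor is therefore asymptotically minimal (Proposition 1 and Theorem 1).
- **Recovery needs three dimensions.** For every process and every fixed width, we find the order of the optimal loss exponent. It is the same in all widths if some string reveals the state. Otherwise it is smaller in widths one and two (Theorem 2 and Proposition 2).
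- **A predictor that attains the bound.** We construct a recurrence that runs the minimal automaton almost all the time and repairs it through exponentially rare checks (Section 3).

## 2 Formulation and Theory of Noisy Causal States

Words $w_t$ from a finite alphabet $\mathcal W$ are emitted by a causal-state machine with states $[N]$, where $N\ge2$. In state $i$ it emits $w$ with probability $q(w|i)$ and moves to $\delta(i,w)$. Its graph is strongly connected, and distinct states have distinct laws of the future. We define $\delta$ arbitrarily where $q$ vanishes and extend both maps to strings. The process $(S_t,w_t)_{t\in\mathbb Z}$ is stationary, with $S_t=\delta(S_{t-1},w_t)$ and $\rho_i=P(S_t=i)$, and $H_t$ is the history of words up to time $t$.

For a string $u$, let $A_u$ be the matrix with $A_ue_i=q(u|i)\,e_{\delta(i,u)}$, and let $\hat s(u)$ index a largest entry of $A_u\rho$. The string is *synchronizing* if $\{\delta(i,u):q(u|i)>0\}$ has exactly one element. Such a string need not exist, but the state can always be estimated.

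**Lemma 1 (Synchronization, classical, Travers & Crutchfield 2011a;b).** *There are $C$ and $\alpha<1$ such that $P(\hat s(w_{1:n})\ne S_n\mid S_0=i)\le C\alpha^n$ for all $i$ and $n$.*

Each state has a target distribution $m_i$ on $\mathcal W$. We require only that the targets eventually tell states apart.

**Assumption 1 (Separating target).** For all $i\ne j$, some possibly empty string $u$ has $q(u|i)q(u|j)>0$ and $m_{\delta(i,u)}\ne m_{\delta(j,u)}$.

Next-word prediction always qualifies: take a shortest string $uw$ whose probability differs under $i$ and $j$. The $\gamma$-discounted occupancy used by ACSI is rational in $\gamma$ and equals the next-word law at $\gamma=0$, so it qualifies for all but finitely many $\gamma$.

A *predictor* of width $d$ consists of a measurable cell $f$, with values in the unit ball of $\mathbb R^d$, and a measurable head $g$. It runs as
$$\mu_t=f(h_{t-1},w_t),\qquad h_t=\mu_t+\sigma\xi_t,\qquad \xi_t\sim\mathcal N(0,I)\ \text{independent}.$$
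The laws $\mathcal N(x,\sigma^2I)$ with $|x|\le1$ share a common component, so there is a unique stationary regime. In that regime the *excess loss*, the *redundancy* and the *spread* are
$$L=\mathbb E\,\mathrm{KL}\big(m_{S_t}\,\|\,g(h_t)\big),\qquad R=I(h_t;H_t\mid S_t),\qquad V=\sum_i\mathbb E\big[|\mu_t-\bar x_i|^2\mid S_t=i\big],$$
where $\bar x_i=\mathbb E[\mu_t\mid S_t=i]$. The redundancy is the measure of minimality used by Anonymous (2027). Let $L^\star$ be the infimum of $L$ over all predictors of width $d$. Positive constants $c,C$ may change from line to line and depend only on the machine and the targets, unless stated otherwise.

**The price of doubt.** For $p\in\mathbb R_+^N$ put
$$J(p)=\min_{g}\sum_ip_i\,\mathrm{KL}(m_i\|g),\qquad \Phi(p)=\sum_uJ(A_up),$$
where the sum runs over all finite strings, including the empty one. The minimizing $g$ is the mixture of the $m_i$ with weights proportional to $p$. Thus $\Phi(p)$ is the total future excess loss of an exact filter that starts from belief $p$. The price of confusing $i$ with $j$ is
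$$\kappa_{ij}=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\Phi\big(\rho_ie^{\ell/2}e_i+\rho_je^{-\ell/2}e_j\big)\,d\ell,$$
which is positive and finite (Appendix B.1). Let $\kappa$ be the geometric mean of these $N_2=\binom N2$ numbers, and set
$$\Delta^2=\frac{2N}{N-1},\qquad K=\frac{\Delta^2}{8\sigma^2},\qquad \Lambda_\sigma=N_2\,\kappa\,\frac\sigma\Delta\,e^{-K}.$$
Here $\Delta$ is the edge length of a regular simplex of $N$ unit vectors centred at the origin.

**Minimality through optimality.** In a bounded space, any room spent on distinctions inside a causal state is taken from the distances between causal states. The loss therefore bounds the redundancy of every predictor, whatever its architecture.

**Proposition 1 (The loss certifies the state).** *For every $d$, every $\sigma\le1$ and every predictor, $S_t$ can be decoded from $h_t$ with error probability at most $CL$, and*
$$R\le\frac{V}{2\sigma^2}\le2N(N-1)\log\frac{CL}{\Lambda_\sigma}.$$

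This forces minimality only if the constant $C$ can be removed and the loss $\Lambda_\sigma$ can be reached. Our main result does both.

**Theorem 1 (Noise selects the causal state).** *There is an absolute constant $C_0$ such that, for every machine and separating target, the following hold as $\sigma\to0$, uniformly in $d\ge N+C_0\log N$.*

(i) $L^\star=(1+o(1))\Lambda_\sigma$.

(ii) *For each fixed $B$, all predictors with $L\le BL^\star$ satisfy*
$$R\le\frac V{2\sigma^2}\le2N(N-1)\log\frac L{L^\star}+o(1),\qquad |\bar x_i-\bar x_j|^2=\Delta^2+O(\sigma^2)\quad(i\neq j).$$

*In particular, $L/L^\star\to1$ implies $R\to0$ and $V=o(\sigma^2)$.*

The simplex alone needs $N-1$ dimensions, so the width is nearly optimal for (i). Uniformity in $d$ also covers wide networks at a fixed noise level, because a state of norm at most $\sqrt d$ with noise $\sigma_0$ rescales to $\sigma=\sigma_0/\sqrt d$. In that limit the capacity of the memory tends to infinity while the redundancy of an optimal predictor tends to zero.

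**Room for recovery.** Theorem 1 treats machines with and without a synchronizing string alike. A narrow memory separates them. We write $\asymp$ for equality up to constant factors, which may now depend on $d$.

**Theorem 2 (Critical dimension).** *Fix $d$ and let $\sigma\to0$. If the machine has a synchronizing string, then $\log(1/L^\star)\asymp\sigma^{-2}$, and a cell taking boundedly many values attains this order. If it has none, then*
$$\log\frac1{L^\star}\asymp\begin{cases}\sigma^{-1},&d=1,\\ \sigma^{-2}/\log^2(1/\sigma),&d=2,\\ \sigma^{-2},&d\ge3,\end{cases}\tag{1}$$
*and every cell with loss $L$ takes at least $c\log(1/L)-C$ values.*

The proof finds an evidence counter with about $\log(1/L)$ levels inside every accurate predictor. The noise must be exponentially unlikely to jump $n$ levels, which costs a distance of order $\sigma\sqrt n$. The three rates are therefore the answer to a geometric question.

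**Proposition 2 (Longest counter).** *Let $M_d(\sigma)$ be the largest $M$ for which the unit ball of $\mathbb R^d$ contains points $y_1,\dots,y_M$ with $|y_a-y_b|\ge\sigma\sqrt{|a-b|}$ for all $a,b$. Then $M_d(\sigma)$ has the order given in Equation (1).*

## 3 Self-correcting Causal State Inference

The predictor that attains $\Lambda_\sigma$ has a finite set of *labels*. At each step it decodes $h_t$ into a label, predicts from that label, updates it with the next word, and writes the codeword of the result. Put
$$k_1=\lceil K/100\rceil,\quad k_2=\lceil9K/10\rceil,\quad k_3=\lceil K\rceil,$$
$$\Gamma_0=20\log(1/\sigma),\quad\Gamma_1=k_3-k_2,\quad r=\sigma^{10}e^{-k_1},$$
and choose a block length $T=O(\log(1/\sigma))$ at which the error in Lemma 1 is at most $\sigma^{20}$.

**Labels: a hypothesis and a level of doubt.** A label $a$ has a hypothesis $j_a\in[N]$ and a level $k_a$. There are three kinds.

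- A *rest* label has level $0$ and holds nothing else.
- A *check* label has a level in $[k_1,k_3)$. It holds the record $(|u|,A_u)$ of the current block of words $u$, where $|u|<T$.
- A *search* label has level $k_3$. It holds such a record and a prior $\beta=\rho_ie^{n\sigma}e_i+\rho_je_j$, with $i\ne j$ and an integer $0\le n\le\Gamma_0/\sigma$.

Each entry of $A_u$ is zero or a product of fewer than $T$ emission probabilities, so there are only polynomially many records in $T$. For small $\sigma$ there are thus at most $\sigma^{-3}$ labels.

**Update: rare checks.** On a word $w$, the hypothesis $j$ becomes $\delta(j,w)$. A rest label stays at rest, except that with probability $r$ it moves to level $k_1$ with an empty block. This coin is read from a spare coordinate of $h_t$ that carries only noise.

Any other label appends $w$ to its block. When the block reaches length $T$, the estimate $\hat s(u)$ is computed and the block is emptied. A check label then lowers its level by one if $\hat s(u)$ equals its hypothesis, passing from $k_1$ to rest. Otherwise it raises its level by one, taking a fixed prior if it reaches $k_3$. A search label adopts $\hat s(u)$ as its hypothesis and moves to level $k_2$.

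**Codewords: doubt away from the simplex.** The rest labels lie on a slightly deformed simplex, with longer edges between states that are costly to confuse.

**Lemma 2 (Codewords).** *For small $\sigma$ and $d\ge N+C_0\log N$, there are points $x_a$ in the unit ball, with last coordinate zero, such that the rest codewords $v_1,\dots,v_N$ and all distinct labels $a,b$ satisfy*
$$|v_i-v_j|^2=\Delta^2+8\sigma^2\log(\kappa_{ij}/\kappa)-2\sigma^3\qquad(i\ne j),\tag2$$
$$\frac{|x_a-x_b|^2}{2\sigma^2}\ge\frac54|k_a-k_b|+\frac c\sigma\qquad(j_a=j_b),\tag3$$
$$\frac{|x_a-x_b|^2}{8\sigma^2}\ge K-C-\frac38(k_a+k_b)\qquad(j_a\ne j_b).\tag4$$

**Decoding: a margin decides the doubt.** Give label $b$ the score $s_b=k_b+|h_t-x_b|^2/(2\sigma^2)$. Let $a_1$ have the least score, let $a_2$ have the least score among labels with a hypothesis other than $j_{a_1}$, and put $\Gamma=s_{a_2}-s_{a_1}$.

- If $\Gamma\ge\Gamma_1$, return $a_1$.
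- If $\Gamma_0\le\Gamma<\Gamma_1$, return hypothesis $j_{a_1}$ at level $k_2$ with an empty block.
- If $\Gamma<\Gamma_0$, return hypothesis $j_{a_1}$ at level $k_3$ with an empty block and the prior given by $i=j_{a_1}$, $j=j_{a_2}$ and $n=\lfloor\Gamma/\sigma\rfloor$.

**Output.** A rest or check label $a$ predicts $m_{j_a}$. A search label predicts the mixture of the $m_i$ with weights proportional to $A_u\beta$, or anything if this vector vanishes. Every prediction is then mixed with the uniform law at weight $e^{-2K}$. Appendix B.4 shows that the loss is at most $(1+o(1))\Lambda_\sigma$.

## 4 Examples

**What happens to the alternating coins?** Take two distinct biases in $(0,1)$ and the next-word target. There is no synchronizing string. By the chain rule, $\Phi(p)$ is the mutual information between a state drawn from $p$ and the infinite future. This equals the entropy of $p$, since the future identifies the phase. Hence $\kappa=(2\pi)^{-1/2}\int_0^\infty x^{-3/2}\log(1+x)\,dx=\sqrt{2\pi}$, and in all large widths
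$$L^\star=(1+o(1))\sqrt{\pi/2}\;\sigma\,e^{-1/(2\sigma^2)},$$
whatever the two biases. At a fixed large width, every asymptotically optimal cell takes at least $c\sigma^{-2}$ values, yet its redundancy vanishes. The extra memory is necessary, and it is so seldom used that it carries almost no information.

**What changes in episodic data?** If a special word ends each episode and returns the machine to a fixed start state, that word is synchronizing. The environment then repairs the memory, and a bounded number of values on a line gives loss $e^{-c/\sigma^2}$. The dependence on dimension in Equation (1) concerns continuing streams.

## 5 Conclusion and Limitations

Prediction through a bounded noisy memory has the causal state as its asymptotic optimum, with no rate penalty and no imposed contraction. When the data never reveal the state, the optimum also contains a rarely used mechanism for repair, whose reliability reaches its full order in exactly three dimensions and above.

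**Limitations.** The results describe the stationary noisy objective over all measurable cells. They do not show that gradient descent on a given architecture approaches its exponentially small optimum, and they do not constrain a cell run with the noise switched off. The machine is fixed as $\sigma\to0$, and $C_0$ is large. Below the width of Theorem 1 we determine the order of the loss exponent but leave minimality open.

## A Related Work

**Minimal predictive states.** The closest work is Anonymous (2027), which supplies the objective, the redundancy criterion and the experimental evidence. The information bottleneck recovers causal states through an explicit rate penalty (Still et al., 2010), whereas our objective contains none. Zhang & Xu (2026) characterize the directions that a corrector may remove without changing predictions, and Feng & Meng (2026) count the noiseless states that recursive prediction requires. Theorem 1 shows what an optimal noisy predictor is forced to remove.

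**Noisy recurrent computation.** Noise confines bounded recurrent networks to finite-state computation (Casey, 1996; Maass & Orponen, 1998), and Gaussian noise rules out many regular languages on worst-case inputs (Maass & Sontag, 1999). Later work studies noise as a regularizer (Lim et al., 2021), learning in noisy linear networks (Vastola & Rajan, 2026) and local correction of perturbations (Chung et al., 2026). Our inputs are random, and their statistics allow repair even after the memory has entered the wrong basin.

**Neural collapse.** Papyan et al. (2020) derive the simplex as the best small-noise code for features that have already collapsed, and collapse is optimal in static models with free features (Fang et al., 2021). Our Gaussian pair integral is a variant of the high-SNR calculation of Alvarado et al. (2014). A static encoder knows its class, while a recurrent cell knows only its own corrupted memory. Accounting for the propagation and repair of its errors is the main work in Theorem 1.

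**Finite-memory inference.** Counters whose most confident states are left only rarely, and the balance of likelihood ratios across a cut, come from Hellman & Cover (1970); see Berg et al. (2023). We also borrow decoding with an erasure margin from Forney (1968) and the voting rule of Appendix B.6 from Boyer & Moore (1991). The Hellman–Cover memory has a given number of noiseless states. Ours is a noisy continuum, and its geometry determines how many states are usable.

**Snowflakes and critical values.** The case $d\ge3$ of Proposition 2 is a standard snowflake construction (Assouad, 1983). The planar case is a quantitative relative of the Sard theorem for differences of convex functions (Pavlica & Zajíček, 2006). We do not know an earlier source for its $\log^2$ rate.

## B Proofs

Appendices B.1 to B.4 prove Proposition 1 and Theorem 1, and Appendices B.5 to B.7 prove Proposition 2 and Theorem 2. We write $\varphi$ for the density of $\mathcal N(0,\sigma^2I)$ and $\varphi_x=\varphi(\cdot-x)$. Except in Proposition 1, $\sigma$ is sufficiently small.

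### B.1 The price of doubt and the certificate (Proposition 1)

The functions $J$ and $\Phi$ are nonnegative, concave and homogeneous of degree one. They are therefore superadditive and increasing in each coordinate.

Let $\operatorname{err}(p)=\|p\|_1-\max_ip_i$. On probability vectors $J$ is at most the entropy, so $J(p)\le C\|p\|_1^{1/8}\operatorname{err}(p)^{7/8}$. The sum $\sum_{|u|=n}\operatorname{err}(A_up)$ is a Bayes error for $S_n$. It is at most $\operatorname{err}(p)$, by following the likeliest initial state, and at most $C\alpha^n\|p\|_1$ by Lemma 1. Hölder's inequality gives
$$\sum_{|u|=n}J(A_up)\le C\alpha^{n/8}\|p\|_1^{1/4}\operatorname{err}(p)^{3/4}.\tag5$$
The integrand of $\kappa_{ij}$ is thus at most $Ce^{-|\ell|/4}$. It is positive because the string $u$ of Assumption 1 satisfies
$$J(A_up)\ge\min(p_i,p_j)\,J\big(A_u(e_i+e_j)\big)\ge c\min(p_i,p_j).\tag6$$

Let $s=|x-y|/\sigma$. Then $\sqrt{\varphi_x\varphi_y}=e^{-s^2/8}\varphi_{(x+y)/2}$, and under the density $\varphi_{(x+y)/2}$ the variable $\ell=\log(\varphi_x/\varphi_y)$ has law $\mathcal N(0,s^2)$. By homogeneity and dominated convergence, as $s\to\infty$,
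$$\int\Phi(\rho_i\varphi_xe_i+\rho_j\varphi_ye_j)=e^{-s^2/8}\,\mathbb E\,\Phi(\rho_ie^{\ell/2}e_i+\rho_je^{-\ell/2}e_j)=(\kappa_{ij}+o(1))\frac{e^{-s^2/8}}s.\tag7$$

*Proof of Proposition 1.* Let $\nu_i=P(\mu_t\in\cdot\,,S_t=i)$, and let $p(h)$ be the vector of densities $p_i=\nu_i*\varphi$. The state $h_{t+n}$ is a randomized function of $h_t$ and the next $n$ words, so it predicts no better than they do. Therefore
$$\sum_{|u|=n}\int J(A_up)\le L\qquad(n\ge0).\tag8$$
With Equation (6) this gives $\int\min(p_i,p_j)\le CL$. The decoding claim follows, since $\operatorname{err}(p)\le\sum_{i<j}\min(p_i,p_j)$.

Draw $x_1,\dots,x_N$ independently, with $x_i\sim\nu_i/\rho_i$. Concavity of the minimum and the Gaussian tail bound $P(\mathcal N(0,1)>t)\ge ce^{-t^2/2}/(1+t)$ give
$$L\ge c\,\mathbb E\int\min(\varphi_{x_i},\varphi_{x_j})\ge c\sigma\,\mathbb E\,e^{-|x_i-x_j|^2/8\sigma^2}.\tag9$$
Put $Z=|\sum_ix_i|^2/(8N_2\sigma^2)$, so that $\mathbb EZ\ge V/(8N_2\sigma^2)$ by independence. We have $\sum_{i<j}|x_i-x_j|^2\le N^2-|\sum_ix_i|^2$ and $N^2=N_2\Delta^2$, so
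$$\prod_{i<j}\Big(e^{-|x_i-x_j|^2/8\sigma^2}\Big)^{1/N_2}\ge e^{-K+Z}.\tag{10}$$
Averaging Equation (9) over pairs and applying the arithmetic–geometric mean inequality yields
$$L\ge c\Lambda_\sigma\,\mathbb Ee^Z\ge c\Lambda_\sigma\, e^{V/(8N_2\sigma^2)},\tag{11}$$
which is the bound on $V$. Finally,
$$R\le I(h_t;\mu_t\mid S_t)\le\mathbb E\,\mathrm{KL}(\varphi_{\mu_t}\|\varphi_{\bar x_{S_t}})\le V/(2\sigma^2).\qquad\square$$

### B.2 The sharp lower bound (Theorem 1)

Fix $B$ and consider a predictor with $L\le B\Lambda_\sigma$. We prove the claim about the means, together with
$$L\ge(1-o(1))\,\Lambda_\sigma\,e^{V/(8N_2\sigma^2)},\tag{12}$$
uniformly in the predictor and in $d$. Combined with the upper bound of Appendix B.4, this proves Theorem 1.

*Step 1 (coarse geometry).* Equation (11) gives $\mathbb Ee^Z=O(1)$ and $V=O(\sigma^2)$. By Equation (9) and Jensen's inequality, each $\mathbb E|x_i-x_j|^2$ is at least $\Delta^2-O(\sigma^2)$. Their average is at most $\Delta^2$, so each equals $\Delta^2+O(\sigma^2)$, and the same holds for $|\bar x_i-\bar x_j|^2$. The event $G$ that $|x_i-\bar x_i|\le\sqrt\sigma$ for all $i$ has probability $1-O(\sigma)$.

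*Step 2 (the loss pays for what the noise destroys).* For the vector measure $\nu$, define $\Phi(\nu)=\int\Phi(d\nu/d\lambda)\,d\lambda$ with any dominating measure $\lambda$. By Jensen's inequality, applying one Markov kernel to all coordinates cannot decrease this quantity. By stationarity, $\nu$ is the image under $f$ of the vector density $(h,w)\mapsto A_wp(h)$. Hence
$$\Phi(\nu)\ge\sum_w\int\Phi(A_wp)=\int\Phi(p)-\int J(p)\ge\int\Phi(p)-L.\tag{13}$$
By Equations (5) and (8), strings of length $n$ contribute at most $\min(L,C\alpha^{n/8})$ to $\int\Phi(p)$. Since $L\ge c\Lambda_\sigma$, summing over $n$ gives $\Phi(\nu)\le\int\Phi(p)\le C\sigma^{-2}L$.

Let $\Pi$ project onto the span of the means $\bar x_i$. Split $\varphi=\varphi^{\rm in}+\varphi^{\rm out}$, where $\varphi^{\rm out}$ is the restriction to $\{\varepsilon:|\Pi\varepsilon|>1/10\}$. Its mass $\eta$ is at most $Ce^{-c/\sigma^2}$ for every $d$. Convolution with $\varphi^{\rm in}/(1-\eta)$ is a Markov kernel, so superadditivity gives $\int\Phi(p)\ge(1-\eta)\Phi(\nu)+\int\Phi(\nu*\varphi^{\rm out})$. Since $\eta\Phi(\nu)=o(L)$, Equation (13) and concavity yield
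$$(1+o(1))L\ge\int\Phi(\nu*\varphi^{\rm out})\ge\mathbb E\int\Phi\Big(\sum_i\rho_i\,\varphi^{\rm out}(h-x_i)\,e_i\Big)dh.\tag{14}$$

*Step 3 (midpoints).* Fix $x_1,\dots,x_N$ in $G$, and let $\Pi'$ project onto the span of all $x_i$ and $\bar x_i$. Put
$$U_{ij}=\{h:|\Pi'(h-(x_i+x_j)/2)|\le1/10\}.$$
Distinct midpoints are at least $\Delta/2-o(1)$ apart and $\Delta>\sqrt2$, so these sets are disjoint. On $U_{ij}$ both $|\Pi(h-x_i)|$ and $|\Pi(h-x_j)|$ exceed $1/10$. The integrand of Equation (14) is therefore at least $\Phi(\rho_i\varphi_{x_i}e_i+\rho_j\varphi_{x_j}e_j)$ there.

Restricting Equation (7) to $U_{ij}$ changes its expectation by at most $Ce^{-c/\sigma^2}$, because the integrand of that expectation is bounded. Thus the integral in Equation (14) is at least
$$(1-o(1))\frac\sigma\Delta\sum_{i<j}\kappa_{ij}\,e^{-|x_i-x_j|^2/8\sigma^2}\ge(1-o(1))\Lambda_\sigma e^Z,$$
by the arithmetic–geometric mean inequality and Equation (10). Finally, $\mathbb E[1_Ge^Z]\ge P(G)\exp\mathbb E[1_GZ]$, and $\mathbb E[1_{G^c}Z]\le(2\,\mathbb Ee^Z\,P(G^c))^{1/2}\to0$. This proves Equation (12). $\square$

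### B.3 The codewords (Lemma 2)

Consider the symmetric matrix with unit diagonal and off-diagonal entries $-1/(N-1)-4\sigma^2\log(\kappa_{ij}/\kappa)+\sigma^3$. The logarithms sum to zero. Its quadratic form at $t\mathbf 1/\sqrt N+y$, with $y\perp\mathbf 1$, is therefore at least $|y|^2-C\sigma^2|t||y|+\sigma^3t^2$, which is nonnegative for small $\sigma$. So it is the Gram matrix of unit vectors $v_j\in\mathbb R^N$. These satisfy Equation (2) and have negative inner products.

Let $\epsilon=10^{-3}$, and let $n\ge10^4$ be a large absolute constant. Split the levels $k_1,\dots,k_3$ into $n$ intervals $I$ of at most $K/n$ levels each. Recall that $1/4<\sigma^2K\le1/2$. In further mutually orthogonal subspaces, choose:

- unit vectors $e_{j,I}$ whose pairwise inner products are at most $\epsilon^2$ in absolute value, which random signs provide in $O(\log N)$ dimensions;
- points $y_k$ in the unit ball of $\mathbb R^3$ with $\epsilon^2|y_k-y_{k'}|^2\ge\frac52\sigma^2|k-k'|$ whenever $k,k'$ lie in the same interval, which Proposition 2 provides once $n$ is large;
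- one nonzero point $z_a\in\sqrt\sigma\,\mathbb Z^7$ in the unit ball for each label not at rest, all distinct.

With the spare coordinate, this uses $N+O(\log N)$ dimensions. For a label with hypothesis $j$ and level $k\in I$, put $t_a=\frac75\sigma^2\max I<1$ and
$$x_a=\underbrace{(1-t_a)v_j+\sqrt{1-(1-t_a)^2-2\epsilon^2}\;e_{j,I}}_{x_a^\circ}+\epsilon y_k+\epsilon z_a.$$
This is well defined and lies in the unit ball, because $\sigma^2k\ge1/400$. At rest put $t_a=0$ and $x_a=x_a^\circ=v_j$. For every label, $1.4\,\sigma^2k_a\le t_a\le1.42\,\sigma^2k_a$.

If $a$ and $b$ share both hypothesis and interval, Equation (3) follows from the choice of $y$ and $z$. Otherwise, since $3\epsilon^2\le\sigma^2k/100$ at every nonzero level,
$$|x^\circ_a-x^\circ_b|^2\ge2-2(1-t_a)(1-t_b)\langle v_{j_a},v_{j_b}\rangle-\sigma^2(k_a+k_b)/100.$$
For equal hypotheses the right side is at least $2\max(t_a,t_b)-\sigma^2(k_a+k_b)/100\ge\frac52\sigma^2\max(k_a,k_b)$, and the $z$ coordinates supply the last term of Equation (3). For different hypotheses it is at least $|v_{j_a}-v_{j_b}|^2-3\sigma^2(k_a+k_b)$, which gives Equation (4). $\square$

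### B.4 The loss of the self-correcting predictor (Theorem 1)

A factor is *negligible*, written $\mathrm{negl}$, if it is $O(\sigma^n)$ for every $n$. A label is *right* if its hypothesis is the true state and *wrong* otherwise. With $\bar k=\max(k_a,k_1)$, give label $a$ in true state $i$ the weight
$$\omega(a,i)=\begin{cases}e^{\bar k-k_3},&j_a=i,\\ e^{(k_2-\bar k)_+/80},&j_a\ne i.\end{cases}$$
Wrong labels and search labels have weight at least $1$. A wrong rest label has the largest weight, which is at most $e^{K/80}$.

**Lemma 3 (Decoding errors).** *Let $a$ be encoded in true state $i$, and let $a'$ be decoded from $x_a+\sigma\xi$.*

(a) $\mathbb E[\omega(a',i);\,a'\ne a]\le\mathrm{negl}\cdot\omega(a,i)$.

(b) *If $a$ is wrong and at rest, then $P(a'\ne a)\le\mathrm{negl}\cdot r$.*

(c) *Let $a$ be right and at rest. Say that a* tie *occurs if $\Gamma<\Gamma_0$, both $a_1$ and $a_2$ are at rest, and one of them is $a$. Then $P(\text{tie})\le C\sigma^{-10}e^{-K}$ and $\mathbb E[\omega(a',i);\,a'\ne a,\text{ no tie}]\le C\sigma^{10}e^{-K}$.*

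*Proof.* Write $k=k_a$. With $D=|x_a-x_b|^2/(2\sigma^2)$, the variable $s_a-s_b$ is normal with mean $k-k_b-D$ and variance $2D$. Hence $P(s_b\le s_a)\le e^{\theta(k-k_b)-\theta(1-\theta)D}$ for $\theta\in[0,1]$. For $b\ne a$ with $j_b=j_a$, Equation (3) with $\theta=4/5$ and $\theta=1/10$ gives
$$P(s_b\le s_a)\le e^{-c/\sigma}\cdot\begin{cases}e^{-(k_b-k)},&k_b>k,\\ e^{-(k-k_b)/80},&k_b\le k.\end{cases}\tag{15}$$

Next let $j_b\ne j_{b'}$. On the event $s_b+s_{b'}\le2s_a+y$ we have $e^{-k}\varphi_{x_a}\le e^{y/2}(e^{-k_b}\varphi_{x_b}\,e^{-k_{b'}}\varphi_{x_{b'}})^{1/2}$. Integrating and using Equation (4),
$$P(s_b+s_{b'}\le2s_a+y)\le Ce^{y/2+k-K-(k_b+k_{b'})/8}.\tag{16}$$
The sum of $e^{-k_b/8}$ over labels not at rest is negligible. Taking $b'=a$ and summing over $b$ therefore gives
$$P(s_b\le s_a+y\text{ for some }b\text{ with }j_b\ne j_a)\le Ce^{y/2+7k/8-K}.\tag{17}$$

We split the event $a'\ne a$ into four cases, and use that $e^{k-K}\le C\omega(a,i)$ always holds.

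1. *$\Gamma\ge\Gamma_1$ and $j_{a_1}=j_a$.* By Equation (15), this contributes $\mathrm{negl}\cdot e^{k-K}$ to the expected weight if $a$ is right, and $\mathrm{negl}\cdot\omega(a,i)$ if $a$ is wrong. For $k=0$ its probability is $\mathrm{negl}\cdot e^{-k_1}$.
2. *$\Gamma\ge\Gamma_1$ and $j_{a_1}\ne j_a$.* Equation (17) with $y=-\Gamma_1$ bounds the probability by $Ce^{k-K-K/20}$. The contribution is $\mathrm{negl}\cdot e^{k-K}$.
3. *$\Gamma<\Gamma_1$ and $a$ is wrong.* The new weight is at most $1$. The probability is at most $Ce^{K/20+7k/8-K}$, which is negligible, and is $\mathrm{negl}\cdot r$ for $k=0$.
4. *$\Gamma<\Gamma_1$ and $a$ is right.* If $\Gamma\ge\Gamma_0$ and $j_{a_1}=j_a$, the new weight is $e^{-\Gamma_1}$, and Equation (17) with $y=\Gamma_1$ gives a contribution $\mathrm{negl}\cdot e^{k-K}$. Otherwise the new weight is at most $1$, and Equation (17) with $y=\Gamma_0$ bounds the probability by $C\sigma^{-10}e^{7k/8-K}\le\mathrm{negl}\cdot\omega(a,i)$.

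This proves (a), (b) and the bound on $P(\text{tie})$. It remains to refine the second part of case 4 when $k=0$ and there is no tie.

If $\Gamma\ge\Gamma_0$ and $j_{a_1}\neq i$, Equation (17) with $y=-\Gamma_0$ bounds the probability by $C\sigma^{10}e^{-K}$. If $\Gamma<\Gamma_0$, then $s_{a_1}+s_{a_2}\le2s_a+\Gamma_0$, so by Equation (16) the pairs that are not both at rest have total probability $\mathrm{negl}\cdot e^{-K}$. Finally, suppose that $a_1,a_2$ are rest labels with hypotheses $j,l\ne i$. Both score at most $s_a$, so $\langle\sigma\xi,v_j+v_l-2v_i\rangle\ge\Delta^2-O(\sigma^2)$. Since $|v_j+v_l-2v_i|^2=3\Delta^2+O(\sigma^2)$, this has probability at most $Ce^{-4K/3}$. $\square$

The decoded label and the true state form a finite Markov chain $Y_t$. Call it *home* when the label is right and at rest. By Equations (3) and (4), a neighbourhood of $v_i$ decodes to the rest label $i$, so home can be reached in one step from anywhere.

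Define the cost of a step as the positive part of its loss minus $2e^{-2K}$. It vanishes at right rest and right check labels, and is at most $CK$ elsewhere. In particular it is at most $CK\omega$. Let $U(y)<\infty$ be the expected total cost from $y$, inclusive, until the chain is home.

**Lemma 4 (Recovery).** $U(y)\le C\sigma^{-5}\omega(y)$ for every $y$.

*Proof.* A *failure* is a decoding error, or a wrong estimate $\hat s$ from a block read entirely after the start. Run the chain from $y$ until it is home or the first failure occurs.

A block already in progress can multiply the weight by at most $e$. No other update before a failure increases the weight. Indeed, a wrong hypothesis either becomes right or climbs one level per block, a search ends with the right hypothesis at level $k_2$, and a right hypothesis descends to rest. The run therefore spends at most $(2k_3+2)T$ steps away from rest. It also makes at most one stay at wrong rest labels, of expected length at most $1/r$.

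The steps away from rest cost at most $CK^2T\omega(y)$. The stay costs at most $CK/r$. This is less than the weight $e^{(k_2-k_1)/80}$ of a wrong rest label, because $0.89/80>1/100$, and that weight is at most $e\,\omega(y)$ if the stay occurs.

Now consider the expected weight just after the first failure, counted as zero if the run reaches home first. Decoding errors contribute $\mathrm{negl}\cdot\omega(y)$, by Lemma 3(b) during the stay and Lemma 3(a) at other steps. Each of the $O(K)$ estimates is wrong with conditional probability at most $\sigma^{20}$, and then multiplies the expected weight by at most a constant. The total is at most $\omega(y)/2$.

By the strong Markov property, $\max(U/\omega)\le CK^2T+\frac12\max(U/\omega)$. Since $K^2T\le C\sigma^{-5}$, the lemma follows. $\square$

*Proof that $L\le(1+o(1))\Lambda_\sigma$.* Decompose the stationary cost according to the last visit home:
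$$L\le2e^{-2K}+\mathbb E\big[1\{Y_{t-1}\text{ is home}\}\,U(Y_t)\big].$$
By Lemmas 3 and 4, checks started by the coin contribute at most $C\sigma^{-5}re^{k_1-k_3}=O(\sigma^5e^{-K})$. Decoding errors other than ties contribute the same order.

After a tie, run the chain until the search block ends or a decoding error occurs. The expected weight at that time is at most $C(e^{-\Gamma_1}+\sigma^{20})+\mathrm{negl}$. The cost from then on contributes $O(\sigma^{-10}e^{-K}\cdot\sigma^{-5}\cdot\sigma^{20})$, which is again $O(\sigma^5e^{-K})$.

Before that time the head follows the exact filter with prior $\beta$. Let $F_i(\beta)$ be the total expected excess loss of this filter from true state $i$, so that $\sum_i\beta_iF_i(\beta)=\Phi(\beta)$, with the sum taken over the support of $\beta$. At a point $h$ that gives a tie between $i=j_{a_1}$ and $j=j_{a_2}$, the vector $p=\rho_i\varphi_{v_i}(h)e_i+\rho_j\varphi_{v_j}(h)e_j$ satisfies $\varphi_{v_j}(h)\beta\le p\le e^\sigma\varphi_{v_j}(h)\beta$. Hence $p_iF_i(\beta)+p_jF_j(\beta)\le e^\sigma\Phi(p)$. Integrating over $h$ and using Equations (7) and (2),
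$$L\le e^\sigma\sum_{i<j}\int\Phi(\rho_i\varphi_{v_i}e_i+\rho_j\varphi_{v_j}e_j)+O(\sigma^5e^{-K})=(1+o(1))\Lambda_\sigma.\qquad\square$$

### B.5 The longest counter (Proposition 2)

Rescale by $1/\sigma$, and call a sequence a *counter* if $|y_a-y_b|^2\ge|a-b|$ for all $a,b$.

*Construction.* Suppose that a counter of length $2^{d(k-1)}$ fits in a cube of side $s_{k-1}$, with $s_0=0$. Place $2^d$ copies in the corners of a cube of side $s_k=2s_{k-1}+2^{dk/2}$, and number them one copy after another. The result is a counter of length $2^{dk}$. For $d=1,2,3$ its side is $O(2^k)$, $k2^k$ and $O(2^{3k/2})$ respectively, which gives all the lower bounds.

*Upper bounds.* Separation of the points gives $M_1(\sigma)\le1+2/\sigma$. The first and last points give $M_d(\sigma)\le1+4/\sigma^2$.

In the plane, let $4^k\alpha_k$ be the infimum of the area of the $2^k$-neighbourhood of a counter of length $4^k$, so that $\alpha_0=\pi$. We show that $\alpha_k\ge c(k+1)^2$. If the counter lies in a disc of radius $1/\sigma$, this neighbourhood has area $O(\sigma^{-2})$, and so $k^24^k\le C\sigma^{-2}$ as required.

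Fix a counter of length $4^k$, let $D(y)$ be the distance from $y$ to it, and put
$$F(y)=\min_a\big(a+2|y-y_a|^2\big).$$
Since $|a-b|\le2|y-y_a|^2+2|y-y_b|^2$, we have $|F(y)-b|\le2|y-y_b|^2$ for every $b$. Suppose the minimum is attained at distance $s$ from $y$. Comparison with a nearest point gives $2s^2\le(s+D)^2+2D^2$, so $s\le3D$. Thus $F$ is locally Lipschitz, with $|\nabla F|\le12D$ almost everywhere.

Fix $l<k$ and put $t=2^l$. Split the indices into $4^k/t^2$ consecutive blocks of length $t^2$. With $\zeta(x)=\min(1,(2-x)_+)$, associate to the $n$-th block the function
$$\chi_n=\zeta\Big(\frac{|F-nt^2|}{3t^2}\Big)\,\zeta\Big(\frac Dt\Big).$$
It is Lipschitz, has compact support, and equals $1$ on the $t$-neighbourhood of the block. That neighbourhood has area at least $\alpha_lt^2$. The planar Sobolev inequality $\|\chi\|_2\le C\|\nabla\chi\|_1$ gives $t\sqrt{\alpha_l}\le C\int|\nabla\chi_n|$.

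Each point lies in at most $13$ of the supports, so $\sum_n|\nabla\chi_n|\le Ct^{-2}D\,1\{D\le2t\}$ almost everywhere. Summing over blocks,
$$4^k\sqrt{\alpha_l}\le C\int\frac D{2^l}\,1\{D\le2^{l+1}\}.$$
Summed over $l<k$, these integrands total at most $4\cdot1\{D\le2^k\}$. Therefore $\alpha_k\ge c\sum_{l<k}\sqrt{\alpha_l}$, and induction gives $\alpha_k\ge c'(k+1)^2$. $\square$

### B.6 Predictors of every width (Theorem 2)

In this subsection and the next, constants may depend on $d$. Both predictors below decode to the nearest codeword. If the hypothesis $j$ is wrong with probability at most $\eta\le1/2$, then predicting $m_j$ mixed with the uniform law at weight $\eta$ gives $L\le C\eta\log(1/\eta)$. It is thus enough to bound $\eta$.

*With a synchronizing string $u_0$.* A label holds a hypothesis and a window of the last $|u_0|$ words. The hypothesis follows $\delta$, and is reset to the state revealed by $u_0$ whenever the window equals $u_0$. Space these boundedly many labels evenly on a diameter. Given all the words, each decoding fails with probability at most $Ce^{-c/\sigma^2}$. A wrong hypothesis requires a failure since the start of the last occurrence of $u_0$, and the time since then has finite mean. So $\eta\le Ce^{-c/\sigma^2}$. The matching bound is $L\ge c\Lambda_\sigma$, from Equation (11).

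*In general.* A label $(j,k,u)$ holds a hypothesis, a count $k\in\{0,\dots,n\}$ and a window $u\in\mathcal W^T$, where $T$ is now a constant. Each word updates $j$ by $\delta$ and shifts the window. If $\hat s(u)=j$, the count rises by one, up to $n$. Otherwise it falls by one, except that from $k=0$ the label adopts hypothesis $\hat s(u)$ with count $1$.

Number the windows from $0$, and give $(j,k,u)$ the index $(2(n+1)(j-1)+k)|\mathcal W|^T+u$. Encode the labels, in this order, by a counter for noise level $B\sigma$, with $B$ a large constant. Proposition 2 allows $n\asymp M_d(\sigma)$. Decoding moves the index by a distance $m\ge1$ with conditional probability at most $2e^{-B^2m/8}$.

Let $X_t$ be $k$ if the decoded hypothesis is right and $-k$ otherwise. A decoding error of size $m$ lowers $X$ by at most $2m$. An update lowers it by at most $1$, and raises it to at least $\min(X+1,n)$ if $\hat s(u)$ is the true state.

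Consider $4T$ consecutive steps. Suppose that no decoding fails and that all estimates from the $T$-th step onward are right. Then $X_{t+4T}\ge\min(X_t+2T,n)$. By Lemma 1, the complementary event has conditional probability at most $\vartheta=CT(\alpha^T+e^{-B^2/8})$. For large $B$, the sum $\Sigma$ of the error sizes has $\mathbb E[e^{4\Sigma}\mid\text{past}]\le4$. The Cauchy–Schwarz inequality then gives
$$\mathbb E\big[e^{-X_{t+4T}/T}\mid\text{past}\big]\le\big(e^{-2}+2e^4\sqrt\vartheta\big)e^{-X_t/T}+e^{-n/T}.$$
Choose $T$, and then $B$, so that the bracket is at most $1/2$. In stationarity, $\eta\le\mathbb Ee^{-X_t/T}\le2e^{-n/T}$. Hence $\log(1/L^\star)\ge cM_d(\sigma)$. $\square$

### B.7 Every accurate predictor contains a counter (Theorem 2)

Assume that there is no synchronizing string, and fix any predictor. We prove that $M_d(\sigma)\ge c\log(1/L)-C$. With Proposition 2 and Appendix B.6, this gives Equation (1).

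*Step 1 (states that never merge).* Write $\delta(I,u)=\{\delta(i,u):i\in I,\ q(u|i)>0\}$. Let $\mathcal I$ consist of the nonempty sets $\delta([N],u)$ of least size. That size is at least two. By minimality, all states of a set $I\in\mathcal I$ allow the same words, and each such word maps $I$ bijectively onto a member of $\mathcal I$.

The sets $\delta([N],w_{t-n+1:t})$ decrease in $n$ and contain $S_t$. Their limit $I_t$ lies in $\mathcal I$ almost surely, since every string of positive probability occurs in the past. Also $I_{t+1}=\delta(I_t,w_{t+1})$. For $i\in I\in\mathcal I$ put
$$\nu_{I,i}=P(\mu_t\in\cdot\,,\ I_t=I,\ S_t=i),\qquad p_{I,i}=\nu_{I,i}*\varphi.$$
If $I=\delta([N],u)$, then with positive probability the last words form $u$ and $S_t=i$. So each $\nu_{I,i}$ has mass at least some $c_0>0$ that does not depend on the predictor.

*Step 2 (balance at a level of evidence).* Fix $0\le\theta\le\log(1/L)-C$. For a triple $\tau=(I,i,j)$ with distinct $i,j\in I$, define
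$$\lambda_\tau=\nu_{I,i}\wedge e^\theta\nu_{I,j},\qquad n_\tau=\min(p_{I,i},e^\theta p_{I,j}),\qquad \ell_\tau=\log(p_{I,i}/p_{I,j}).$$
Let $q_0$ be the least positive emission probability, and put $Z_\tau=\{h:|\ell_\tau(h)-\theta|\le\log(1/q_0)\}$. Stationarity, the bijections of Step 1 and superadditivity of the minimum give
$$\sum_\tau\lambda_\tau(\mathbb R^d)\ge\sum_\tau\int\sum_w\min\big(q(w|i)\,p_{I,i},\ e^\theta q(w|j)\,p_{I,j}\big).$$
Outside $Z_\tau$ the same argument attains the minimum for every $w$, so the inner sum equals $n_\tau$. Inside $Z_\tau$ it is at least $q_0n_\tau$. Hence
$$E:=\sum_\tau\int(n_\tau-\lambda_\tau*\varphi)\le(1-q_0)\sum_\tau\int_{Z_\tau}n_\tau.\tag{18}$$

The integrand of $E$ is the minimum of $(\nu_{I,i}-\lambda_\tau)*\varphi$ and $(e^\theta\nu_{I,j}-\lambda_\tau)*\varphi$, so it is nonnegative. By Appendix B.1, $\lambda_\tau$ has mass at most $e^\theta\int\min(p_i,p_j)\le Ce^\theta L$, which is at most $c_0/2$ in our range of $\theta$. Both differences thus have mass at least $c_0/2$ on the unit ball. Integrating over $|h|\le1$ gives $E\ge ce^{-2/\sigma^2}$.

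We claim that there are $\tau$ and $h_\theta\in Z_\tau$ with
$$|h_\theta|\le4,\qquad(\lambda_\tau*\varphi)(h_\theta)\ge\tfrac12q_0\,n_\tau(h_\theta).\tag{19}$$
Otherwise $E\ge(1-q_0/2)\sum_\tau\int_{Z_\tau\cap\{|h|\le4\}}n_\tau$. Together with Equation (18), this gives $E\le CP(|h_t|>4)\le Ce^{-4/\sigma^2}$, which contradicts the lower bound on $E$.

*Step 3 (distinct levels are far apart).* For $l\in\{i,j\}$ put
$$\psi_l(h)=\sigma^2\log p_{I,l}(h)+\tfrac12|h|^2=\sigma^2\log\int e^{(\langle x,h\rangle-|x|^2/2)/\sigma^2}\,\nu_{I,l}(dx)+\text{const}.$$
Let $x_\theta$ be the mean of the probability measure proportional to $\varphi(h_\theta-x)\,\lambda_\tau(dx)$. By Equation (19) and $h_\theta\in Z_\tau$, the measure $\lambda_\tau\le\nu_{I,i}$ accounts for a fraction at least $q_0^2/2$ of $p_{I,i}(h_\theta)$. Likewise, $e^{-\theta}\lambda_\tau\le\nu_{I,j}$ accounts for at least that fraction of $p_{I,j}(h_\theta)$. Keeping only these parts and applying Jensen's inequality,
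$$\psi_l(h)\ge\psi_l(h_\theta)+\langle x_\theta,h-h_\theta\rangle-C\sigma^2\qquad\text{for all }h\text{ and both }l\in\{i,j\}.$$

Let $\theta<\theta'$ have the same triple $\tau$. Use this inequality for $\psi_i$ at $h_{\theta'}$ and for $\psi_j$ at $h_\theta$. Since $\psi_i-\psi_j=\sigma^2\ell_\tau$, we obtain
$$\sigma^2(\theta'-\theta-C)\le\langle x_{\theta'}-x_\theta,\ h_{\theta'}-h_\theta\rangle\le\tfrac14\big|(x_{\theta'}+h_{\theta'})-(x_\theta+h_\theta)\big|^2.$$
Let $\theta$ run over the multiples of a large constant, and keep those with the most frequent triple. In increasing order of $\theta$, the points $(x_\theta+h_\theta)/5$ lie in the unit ball and satisfy the separation in Proposition 2. There are at least $c\log(1/L)-C$ of them, as required.

*Step 4 (number of values).* Suppose that $f$ takes finitely many values, and put $B=8/q_0^2$. Consider the values $x$ for which $\nu_{I,i}\{x\}/(e^\theta\nu_{I,j}\{x\})$ lies outside $[1/B,B]$. At $h_\theta$ they contribute at most $(p_{I,i}+e^\theta p_{I,j})/B\le q_0n_\tau/4$ to $\lambda_\tau*\varphi$. By Equation (19), some value therefore has its ratio inside $[1/B,B]$. A given pair $(\tau,x)$ has this property only for $\theta$ in an interval of length $2\log B$, and there are boundedly many triples. So $f$ takes at least $c\log(1/L)-C$ values. $\square$
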